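# OPTIMAL INSTALLATION OF RELATED EQUIPMENT UNDER CONCAVE COSTS: THE COMPLEXITY FOR EVERY FIXED CONVERSION GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract** A firm must cover nondecreasing demands for $n$ types of equipment over $T$ periods. Every type can be installed, and a directed graph $D$ specifies which types can be converted into which. Installation and conversion costs are arbitrary nondecreasing concave functions. Idle capacity is free, and there is no initial capacity or backlogging. For every fixed $D$, the complexity of finding an optimal policy is shown to be $T^{\Theta((\log T)^{\kappa})}$, where $\kappa$ is an explicit parameter of $D$. The upper bound counts arithmetic operations and cost evaluations, and does not depend on the size of the demands. The lower bound is unconditional when costs are available only through evaluations. Under the Exponential Time Hypothesis it also holds for explicit costs with fixed, linear and concave quadratic parts. Any permitted conversion makes $\kappa\ge1$. Unrestricted conversion gives $\kappa=\lfloor n/2\rfloor$, while $\kappa\le 1$ if each type can be obtained from at most one other.

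## 1. Introduction

The problem of installing several types of equipment, when one type can be converted into another and both activities show economies of scale, was formulated by Fong [7], following work on two types [13] and two regions [8]. With a single type it is solvable in polynomial time [16], [19]. The reason is that an optimal policy splits at regeneration points, where no capacity is idle. With several types such points need not exist. The recursion of [7] therefore enumerates levels of idle capacity, and its effort grows with the size of the demands. For a fixed number of types it is shown there to be polynomial in the horizon when demand grows linearly. This leaves the question of how efficiently the problem can be solved for arbitrary demands, and how the answer depends on the conversions that are possible.

Later work is surveyed in [15]. Dynamic programming algorithms for several variants are analysed in [14]. Two models of one-way substitution are solved in polynomial time for a fixed number of products in [11]. When the number of types is part of the input, even one period is NP-hard [5]. For arbitrary concave costs, the closest published result known to us is the polynomial algorithm of [1] for grids with a fixed number of rows and all sources in one row. In our terms it covers a one-way chain of conversions in which only the first type can be installed.

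In this paper we determine the complexity of Fong's model for every fixed conversion graph, up to a constant factor in the exponent. It is always at most quasi-polynomial in the horizon. When costs are given by evaluations, it is polynomial only if no conversion is permitted. The exponent is governed by the depth to which connected groups of types can be nested, each group being fed by two further types.

The algorithm replaces regeneration points by *regeneration sets*, whose boundary may move back and forth in time from one type to another. Its main step shows that a short list of such sets suffices. The lower bound shows that each level of nesting costs one more logarithm in the exponent.

Both arguments borrow from the theory of parametric shortest paths. Lemma 6 is a version, for several parameters, of Gusfield's doubling argument [10]; see [2], [4] for bounds with several parameters. The use of parametric paths to minimize a concave function appears in [18]. Lemma 7 adapts the three-copy recursion of Carstensen [3] and of Mulmuley and Shah [17]; see also [9]. We prove the versions that we need.

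The problem and the results are stated in §2. Properties of extreme points are derived in §3 and used in §4 to develop the algorithm. The lower bound is proved in §5. Examples and an extension are given in §6.

## 2. Problem Formulation

### 2.1. Mathematical formulation

Let $J=\{1,\dots,n\}$ be the set of types and $K=\{1,\dots,T\}$ the set of periods, with $T\ge2$. The *conversion graph* $D$ has vertex set $J$, and has a *link* $i\to j$ when type $i$ can be converted into type $j\neq i$. As in [7], define

- $r_{it}\ge0$, the increment in demand for type $i$ in period $t$;
- $x_{it}$, the capacity of type $i$ installed in period $t$;
- $y_{ijt}$, the capacity converted along the link $i\to j$ in period $t$;
- $I_{it}$, the idle capacity of type $i$ at the end of period $t$.

Problem P($D$) is to minimize

$$\sum_{t\in K}\Big(\sum_{i\in J}C_{it}(x_{it})+\sum_{i\to j}H_{ijt}(y_{ijt})\Big)\tag{1}$$

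subject to

$$I_{i,t-1}+x_{it}+\sum_{j\to i}y_{jit}=r_{it}+\sum_{i\to j}y_{ijt}+I_{it}\qquad(i\in J,\ t\in K),\tag{2}$$

$$I_{i0}=I_{iT}=0,\qquad x,y,I\ge0.\tag{3}$$

Each cost function is concave and nondecreasing on $[0,\infty)$ and vanishes at $0$. A jump at $0$, that is, a fixed charge, is allowed. As in [1], an arithmetic operation, a comparison and an evaluation of a cost function each count as one step. Throughout, $D$ is fixed, and implied constants may depend on it.

### 2.2. Statement of results

A nonempty set $S\subseteq J$ is *connected* if the links within $S$ connect it when directions are ignored. Components are understood in the same sense. A *feeder* of $S$ is a type outside $S$ with a link into $S$.

A *nest of depth* $h$ is a sequence of connected sets $S_1\subset\dots\subset S_h$ such that $S_{j+1}$ contains at least two feeders of $S_j$ for each $j<h$. Let $\rho(S)\ge1$ be the greatest depth of a nest ending in $S$, and put

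$$\kappa=\kappa(D)=\max\{\rho(S):S\text{ is connected and has a feeder}\}.\tag{4}$$

If $D$ has no links, put $\kappa=0$.

**Theorem 1.** For every fixed $D$, problem P($D$) can be solved in $T^{O((\log T)^{\kappa})}$ steps.

**Theorem 2.** For every fixed $D$ with at least one link there is $\delta>0$ such that the following hold.

(a) Suppose costs are available only through evaluations. For all large $T$, an algorithm that finds an optimal policy with probability at least $2/3$ on every instance needs at least $T^{\delta(\log T)^{\kappa}}$ evaluations in the worst case.

(b) Suppose the demands are integers and each cost is given, over the positive flows up to the total demand, as $a+bx-cx^2$ with nonnegative integers $a,b,c$ in binary. Under the Exponential Time Hypothesis, P($D$) cannot be solved in time $T^{\delta(\log T)^{\kappa}}$ times a polynomial in the input length.

The Exponential Time Hypothesis [12] asserts that, for some $\epsilon>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\epsilon N})$.

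## 3. Properties of Extreme Points

### 3.1. Graphic representation

Constraints (2) and (3) describe a flow from a source $m_0$ to nodes $m_{it}$. The variables $x_{it}$ and $y_{ijt}$ are the flows on the *costed arcs* $(m_0,m_{it})$ and $(m_{it},m_{jt})$. The variable $I_{i,t-1}$ is the flow on the *idle arc* $(m_{i,t-1},m_{it})$. An arc is *active* if its flow is positive.

In an extreme flow the active arcs contain no cycle, and at most one of them enters each node ([20]; Lemma 1 of [7]). Every feasible flow is a convex combination of extreme flows plus a circulation on conversion arcs. Since costs are concave and nondecreasing, an optimal flow exists. Moreover, all extreme flows used in such a decomposition of an optimal flow are optimal.

Label the costed arcs with distinct powers of two, and let $\omega(\sigma)$ be the sum of the labels in a set $\sigma$. Among the optimal flows choose $f^*$ whose set $\sigma^*$ of active costed arcs minimizes $\omega$. By the preceding paragraph we may take $f^*$ extreme. Distinct sets have distinct sums, so:

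(5) If the active costed arcs of some optimal flow lie in $\sigma$, and $\omega(\sigma)\le\omega(\sigma^*)$, then $\sigma=\sigma^*$.

Let $\Phi$ consist of $\sigma^*$ and the idle arcs into all nodes not entered by $\sigma^*$. This is a forest. Each node $m_{it}$ with $t\in K$ has exactly one incoming arc in $\Phi$ and receives all its flow through that arc.

**Lemma 1.** No directed path of $\Phi$ leaves a type and later returns to it.

*Proof:* Otherwise there is a path from $m_{is}$ to $m_{it}$, with $s<t$, whose last arc is an active conversion. Flow does not increase along the path. We can therefore remove the flow of the last arc from the whole path and send it along the idle arcs of type $i$. The cost does not increase, and the set of active costed arcs shrinks. This contradicts (5). ∎

### 3.2. Cells and families

A *window* is an interval of periods. A type is *frozen* in a window if no arc of $\sigma^*$ enters it during that window.

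A *cell* $(S,W)$ consists of a connected set $S$ and a window $W$. We write $S\times W$ for its nodes. The cell is *isolated* if every type outside $S$ that is linked to $S$, in either direction, is frozen in $W$. We shall often use the following observation.

(6) If $(S,W)$ is isolated, $i\in S$ is frozen in $W'\subseteq W$, and $S'$ is a component of $S-\{i\}$, then $(S',W')$ is isolated.

The *families* of a cell are the components of $\Phi$ restricted to its nodes. Each family is a rooted tree. The periods that it meets form a window, its *span*. A window is *simple* for $S$ if it is a single period or if some type of $S$ is frozen in it.

**Lemma 2.** The span of a family of $(S,W)$, and hence any window inside it, can be cut into at most $n+1$ windows that are simple for $S$.

*Proof:* Take the path from the root to a node in the last period of the span. It enters each period after the first through an idle arc of $\Phi$. The type of that arc receives no arc of $\sigma^*$ in that period. By Lemma 1, the periods entered through a given type are consecutive. ∎

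## 4. A Dynamic Programming Algorithm

### 4.1. Subproblems

For a set $\sigma$ of costed arcs and a set $Y$ of nodes, let $\sigma[Y]$ be the set of arcs of $\sigma$ that enter $Y$. The algorithm does not know $f^*$. For every cell it computes a list $\mathcal L(S,W)$ of sets of costed arcs with the following property.

(7) If $(S,W)$ is isolated, then $\mathcal L(S,W)$ contains $\sigma^*[S\times W]$.

The lists are computed in order of increasing $|S|$. Fix a cell $(U,W)$ with $W=[a,b]$, and suppose that the lists are known for all proper connected subsets of $U$.

Call such a subset *light* if it has at least two feeders in $U$. Let $N_1\ge T$ bound the lengths of the lists of all proper subsets. Let $N_2$, with $T\le N_2\le N_1$, bound those of the light subsets.

We first form an auxiliary list $\mathcal M$. Choose at most $2n+2$ consecutive windows in $W$. For each chosen window $W'$, do one of the following:

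- if $W'$ is a single period, choose any set of costed arcs entering $U\times W'$;
- choose $i\in U$ and a member of $\mathcal L(S,W')$ for each component $S$ of $U-\{i\}$.

Put the union of the chosen sets in $\mathcal M$, and do this in all possible ways. Then $|\mathcal M|\le N_1^{O(1)}$. Lemma 2, (6) and (7) give:

(8) If $(U,W)$ is isolated, then $\mathcal M$ contains $\sigma^*[U\times W']$ whenever $W'$ is the union of at most two consecutive windows, each lying in the span of a family of $(U,W)$.

### 4.2. Regeneration sets

We now cut the cell into parts that exchange no flow. It is essential that the number of candidate cuts depends on $N_2$ and not on $N_1$.

Let $(S,W')$ be a cell with $S\subseteq U$. A *colouring* assigns red or blue to each node of the cell and to each feeder of $S$ that lies in $U$. The nodes of such a feeder take its colour. The colouring is *proper* if both ends have the same colour on every arc of $\Phi$ that enters a node of the cell from a coloured node.

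**Lemma 3.** Let $k$ be a constant. For each cell $(S,W')$ with $S\subseteq U$, a list of colourings with the following property can be computed in $N_2^{O(1)}$ steps. If the cell is isolated, $\chi$ is a proper colouring and $Z$ is a set of at most $k$ of its nodes, then some proper colouring in the list agrees with $\chi$ on $Z$ and on the coloured feeders.

*Proof:* We use induction on $|S|$, for all $k$ simultaneously. In each of two cases we change $\chi$ into a colouring with a short description. The list is obtained by enumerating these descriptions.

*Case (i): $S$ is light.* Recolour blue every family that neither meets $Z$ nor has its root attached to a coloured feeder. The result is proper. It is determined by $\sigma^*[S\times W']$, by $Z$, and by the colours of $Z$ and of the feeders. By (7) there are $N_2^{O(1)}$ descriptions.

*Case (ii): $S$ has at most one feeder in $U$.* By symmetry suppose that this feeder, if it exists, is blue. Recolour blue every family that does not meet $Z$. The resulting colouring $\chi'$ is proper and has at most $k$ red families. By Lemma 2, $W'$ can be cut into $O(1)$ windows, each of which is entirely blue or simple. Leave $\chi'$ unchanged on the blue windows and on the single periods.

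Each remaining window $W''$ has a frozen type $i\in S$, whose nodes in $W''$ have a common colour. Let $S'$ be a component of $S-\{i\}$. Its feeders in $U$ are among $i$ and the feeder of $S$. Thus $\chi'$ induces a proper colouring of $(S',W'')$, and this cell is isolated by (6). By induction with $k+2n$ in place of $k$, replace that colouring by a listed proper one which agrees with it on the feeders, on $Z$, and on all nodes in the first and last periods of $W''$. Do this for every $W''$ and $S'$.

The result is proper. An arc between consecutive windows has unchanged ends. Inside $W''$, an arc of $\Phi$ entering type $i$ is an idle arc with unchanged ends. Every other relevant arc inside $W''$ is covered by the properness of one of the new colourings.

The result is described by $O(1)$ periods, types and colours, and by $O(1)$ members of the lists for smaller sets. This again gives $N_2^{O(1)}$ descriptions. ∎

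Apply Lemma 3 with $S=U$ and $k=2n$. Let $\mathcal X$ consist of the empty set and all sets

$$(U\times[a,s-1])\ \cup\ \{\text{red nodes of a listed colouring of }(U,[s,t])\},\qquad a\le s<t\le b.$$

Then $|\mathcal X|\le N_2^{O(1)}$. A *regeneration set* is a union of families of $(U,W)$ that contains no node of period $b$.

**Lemma 4.** If $(U,W)$ is isolated, then $\mathcal X$ contains regeneration sets $X_0\subset\dots\subset X_r$ such that:

(a) either $r=0$, or $X_0$ contains all nodes of the cell in period $a$;

(b) if $Y$ is $X_0$, some $X_j-X_{j-1}$, or $(U\times W)-X_r$, then $\sigma^*[Y]=\sigma[Y]$ for some $\sigma\in\mathcal M$.

*Proof:* Put $\tau_0=a$. Let $\tau_{j+1}-1$ be the last period reached by a family that meets period $\tau_j$. Stop when $\tau_q=b+1$. Each window $[\tau_j,\tau_{j+1}-1]$ lies in the span of a family. If $q=1$, take $r=0$ and $X_0=\emptyset$, and use (8).

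Otherwise put $r=q-2$. For $0\le j\le r$, colour a node of $(U,[\tau_j,\tau_{j+1}])$ red if its family in $(U,W)$ meets period $\tau_j$, and blue otherwise. This colouring is proper. It is red throughout period $\tau_j$ and blue throughout period $\tau_{j+1}$. Lemma 3 gives a listed proper colouring with the same two properties. The corresponding set $X_j\in\mathcal X$ is a union of families, and

$$U\times[a,\tau_j]\ \subseteq\ X_j\ \subseteq\ U\times[a,\tau_{j+1}-1].$$

Hence the sets are nested, avoid period $b$, and satisfy (a). Each $Y$ in (b) lies in at most two consecutive windows $[\tau_j,\tau_{j+1}-1]$, so (8) applies. ∎

### 4.3. Recursive relations

Form an acyclic network with vertex set $\mathcal X$. Let $X\subsetneq X'$ be vertices, let $Y=X'-X$, and let $\sigma\in\mathcal M$ have at most one arc entering each node of $Y$. Trace backwards from each node of $Y$, using the arc of $\sigma$ when there is one and the idle arc otherwise.

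If every trace stays in $Y$ until it reaches $m_0$ or a node of a feeder of $U$, introduce an edge from $X$ to $X'$ *carrying* $\sigma[Y]$. Send each demand in $Y$ along its trace. Let $g$ be the resulting cost on $\sigma[Y]$, and let $\lambda_i$ be the amount drawn from feeder $i$. Given a price $p_i$ for each feeder of $U$, the edge has

$$\text{length }\ g+\sum_i p_i\lambda_i\qquad\text{and label }\ \omega(\sigma[Y]).$$

A path $P$ carries the union $\sigma_P$ of the sets carried by its edges. It is *best at* $p$ if it has the least length among paths with the same ends, and the least total label among those. Paths with no edges are allowed. Every path has at most $nT$ edges.

**Lemma 5.** In the situation of Lemma 4 there are prices $p$ such that every best path from $X_0$ to $X_r$ carries $\sigma^*[X_r-X_0]$, and such a path exists.

*Proof:* By Lemma 4, the sets $\sigma^*[X_j-X_{j-1}]$ are carried by the edges of a path $P^*$. Every descendant in $\Phi$ of a node of $X_j-X_{j-1}$ lies in that set. This holds because the set is a union of families, it avoids period $b$, and the cell is isolated. Therefore the edges of $P^*$ assign the true flows of $f^*$ to their costed arcs.

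A feeder $i$ is frozen, so everything drawn from it passes through $m_{i,a-1}$. If its idle capacity at the end of period $a-1$ is positive in $f^*$, let $\Pi_i$ be the active path from $m_0$ to $m_{i,a-1}$. Let $p_i$ be the sum of the right derivatives of the costs on $\Pi_i$, taken at the flows of $f^*$. These derivatives are finite, since the flows are positive.

From any other feeder $P^*$ draws nothing. Give it a price so large that every path drawing from it is longer than $P^*$.

Let $P$ be a best path. Reroute the demands in $X_r-X_0$ along the traces of $P$, reaching each feeder through $\Pi_i$ and idle arcs. This gives a feasible flow $f$. The only costed arcs whose flows change enter $X_r-X_0$ or lie on the paths $\Pi_i$. By concavity on the latter,

$$\operatorname{cost}(f)\le\operatorname{cost}(f^*)+\operatorname{length}(P)-\operatorname{length}(P^*).$$

Hence $f$ is optimal and the two lengths are equal. The label of $P$ is then at most that of $P^*$. Apply (5) to the set obtained from $\sigma^*$ by replacing $\sigma_{P^*}$ with $\sigma_P$. It gives $\sigma_P=\sigma_{P^*}$. ∎

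**Lemma 6.** A list that contains, for every $p$, a best path between every two vertices joined by a path can be computed in $N_1^{O(1)}N_2^{O(\log T)}$ steps. If $U$ has no feeder, $N_1^{O(1)}$ steps suffice.

*Proof:* The network has $M\le N_2^{O(1)}$ vertices and $N_1^{O(1)}$ edges. Without feeders there are no prices, and an ordinary shortest route computation is enough.

In general we use the following fact [6]. In fixed dimension, $H$ hyperplanes determine $H^{O(1)}$ faces of all dimensions, and a point in each face can be found in $H^{O(1)}$ steps.

A *table* assigns at most one path to each ordered pair of vertices. It is *$s$-correct at* $p$ if it gives a best path among those with at most $s$ edges whenever such a path exists. Take the hyperplanes of prices on which two edges have equal length. Each of their $N_1^{O(1)}$ faces yields a table that is $1$-correct throughout the face.

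From a table that is $s$-correct at $p$ we obtain a $2s$-correct one by choosing, for each pair, the best of at most $M$ concatenations of two entries. These choices depend only on the face containing $p$ in an arrangement of at most $M^4$ hyperplanes. Replace every table by the $M^{O(1)}$ tables belonging to the faces of its arrangement. After $\lceil\log_2 nT\rceil$ rounds, list all entries of all tables. ∎

The recursive relation is

$$\mathcal L(U,W)=\big\{\,\sigma[X]\ \cup\ \sigma_P\ \cup\ \sigma'[(U\times W)-X']\,\big\},\tag{9}$$

where $\sigma,\sigma'$ range over $\mathcal M$, and $P$ ranges over the listed paths, with ends $X$ and $X'$. Lemmas 4 to 6 show that this list satisfies (7).

### 4.4. Computational effort

*Proof of Theorem 1:* Let $N(U)$ bound the work for all cells on $U$, and hence the lengths of their lists. We have shown that

$$\log N(U)=O(\log N_1+\log T\cdot\log N_2).\tag{10}$$

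A connected subset $S$ of $U$ has $\rho(S)\le\rho(U)$, because the last set of a nest can be enlarged. A light subset has $\rho(S)\le\rho(U)-1$, because $U$ can be appended to its nest. If there is no light subset, we take $N_2=T$. Induction on $|U|$ in (10) now gives

$$\log N(U)=O\big((\log T)^{\rho(U)+1}\big).$$

If $U$ has a feeder, this is $O((\log T)^{\kappa+1})$. If it has none, then $N(U)\le N_1^{O(1)}$. A second induction therefore gives $\log N(U)=O((\log T)^{\kappa+1})$ for every $U$.

The problem separates over the components $U$ of $D$, and each cell $(U,K)$ on a component is isolated. Keep those members of $\mathcal L(U,K)$ that have at most one arc entering each node and trace every positive demand back to $m_0$. Each defines a feasible policy for the component. By (7), the cheapest is optimal. ∎

## 5. A Matching Lower Bound

Put $h=\kappa\ge1$. For each integer $m$ we construct an instance with $2^{O(m)}$ periods in which one installation has at least $2^{m^{h+1}}$ different optimal sizes. We first build a quadratic form with that many minimizers, and then represent it in P($D$). The symbol $\Lambda$ denotes a large integer, chosen afresh in each proof.

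### 5.1. Many points on a parabola

A *chain form* is a quadratic form $\sum_i\alpha_iv_i^2+\sum_i\beta_iv_iv_{i+1}$. A *copying map* is a linear map in which every coordinate is a sum of some of the arguments, and every argument is itself one of the coordinates.

**Lemma 7.** Given $m,V\ge1$, one can construct a chain form $q$ and a linear form $\ell$ in $3^m$ variables, with integer coefficients of $2^{O(m)}\log(2V)$ bits, and a copying map $c$ on $\mathbb Z^m$, with the following property. On the integer points of $[-V,V]^{3^m}$ we have $q\ge\ell^2$. Equality holds exactly at those of the form $c(a)$, and $\ell$ takes distinct values at them.

*Proof:* Define vectors of length $3^j$ by $c_0(z)=(z)$ and

$$c_j(z;a)=\big(c_{j-1}(z;a'),\ c_{j-1}(z+a_j;a'),\ c_{j-1}(z;a')\big),\qquad a'=(a_1,\dots,a_{j-1}).$$

Call them *regular*. Their first and last entries equal $z$. We construct chain forms $q_j,s_j$ and a linear form $\ell_j$ such that, on the integer points of the box,

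- $q_j\ge\ell_j^2$, with equality exactly at the regular points;
- at a regular point, $\ell_j$ depends only on $a$ and determines $a$, and $s_j=z\ell_j$.

Start with $q_0=s_0=\ell_0=0$. For the induction step, split $v$ into thirds $v^1,v^2,v^3$. Write $q^{(i)},s^{(i)},\ell^{(i)}$ for the preceding forms evaluated on $v^i$. Put

$$d=\operatorname{first}(v^2)-\operatorname{last}(v^1),\qquad d'=\operatorname{last}(v^2)-\operatorname{first}(v^3).$$

Let $b\ge1$ be an integer bound for $|s_{j-1}|$ and $|\ell_{j-1}|$ on the box. Take $\Lambda=50bV$ and define

$$\begin{aligned}
\ell_j&=\Lambda(\ell^{(1)}+\ell^{(2)}+\ell^{(3)})+d+d',\\
s_j&=3\Lambda s^{(1)}+2d\operatorname{last}(v^1),\\
q_j&=3\Lambda^2(q^{(1)}+q^{(2)}+q^{(3)})+6\Lambda(2s^{(2)}-s^{(1)}-s^{(3)})+2d^2+2d'^2.
\end{aligned}$$

Regard $q_j-\ell_j^2$ as a polynomial in $\Lambda$. Its constant term is $(d-d')^2$. Its linear coefficient is at most $48bV$ in absolute value. Its quadratic coefficient is the nonnegative integer

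$$3\sum_i\big(q^{(i)}-(\ell^{(i)})^2\big)+\sum_{i<i'}\big(\ell^{(i)}-\ell^{(i')}\big)^2.$$

If this integer is positive, then $q_j>\ell_j^2$.

If it is zero, then $v^i=c_{j-1}(z_i;a')$ with a common $a'$ and a common value $\lambda$ of $\ell^{(i)}$. In that case $d=z_2-z_1$ and $d'=z_2-z_3$, so $2s^{(2)}-s^{(1)}-s^{(3)}=(d+d')\lambda$. The linear coefficient vanishes, and $q_j-\ell_j^2=(z_3-z_1)^2$. This is zero exactly when $v$ is regular.

At a regular point $\ell_j=3\Lambda\lambda+2a_j$ and $s_j=z\ell_j$. Since $|a_j|\le2V$, the value $\ell_j$ determines $\lambda$ and $a_j$, and hence $a$. This completes the induction. The next bound $b$ can be taken to be $154b^2V^2$, which gives the stated coefficient lengths.

Finally take $q=q_m+v_1^2$, $\ell=\ell_m$ and $c(a)=c_m(0;a)$. ∎

### 5.2. One logarithm for each level of a nest

Fix a nest $S_1\subset\dots\subset S_h$ and a feeder $A_h$ of $S_h$. For $j<h$, fix distinct feeders $A_j,B_j\in S_{j+1}$ of $S_j$. For $j=h-1,\dots,1$ in turn, enlarge $S_j$ to the component of $S_{j+1}-\{A_j,B_j\}$ that contains it. All the stated properties are preserved.

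The types $A_j$ and $B_j$ are the *targets of level* $j$. Level $h$ has the single target $A_h$. Choose a spanning tree of links in $S_1$, and a type in $S_1$ with no tree link leaving it. Call this type the *home*.

For a target $\theta$ of level $i$, define a *route* to the home as follows. Begin with a link from $\theta$ into $S_i$. From a type in $S_{j+1}-S_j$, follow a shortest undirected path within $S_{j+1}$ to $\{A_j,B_j\}$, and then take a link into $S_j$. The undirected path avoids $S_j$, since $S_j$ is a component of $S_{j+1}-\{A_j,B_j\}$. On reaching $S_1$, follow the tree to the home.

The route is a simple path. Its first link leaves $\theta$ and its last link enters the home. Apart from $\theta$ it lies in $S_i$. For every $j<i$ it misses at least one of $A_j$ and $B_j$.

A *routed form* in variables $z_1,z_2,\dots$ is an integer chain form minus a sum of *terms* $\mu\lambda(z)^2$. Here $\mu$ is a positive integer and $\lambda$ is an integer linear form. Each term has a target, and *covers* an interval of indices that includes its variables. We require that

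- terms with the same target cover disjoint intervals;
- if $z_k$ occurs in a term with target $\theta$, then no other term covering $k$ has its target on the route of $\theta$.

A term will be represented by one installation of its target type, drawn upon throughout its interval. The second condition keeps the route free whenever it is needed.

Let $\Delta=m^h2^m$. From now on, *the box* consists of the vectors with entries in $\{0,\dots,\Delta\}$.

**Lemma 8.** For $j=1,\dots,h$ one can construct, in time $2^{O(m)}$, a routed form $Q_j$ whose targets have level less than $j$, and an integer linear form $L_j^\theta$ for each target $\theta$ of level at least $j$. For some subset $G_j$ of the box they satisfy:

(a) on the box $Q_j\ge(L_j^\theta)^2$ for each $\theta$, with equality exactly on $G_j$;

(b) on $G_j$ all the $L_j^\theta$ agree, and their common value determines the point;

(c) no variable of $L_j^\theta$ is covered by a term of $Q_j$ whose target is on the route of $\theta$;

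(d) there is a copying map on $\mathbb Z^{m^j}$ whose values lie in $G_j$ whenever they lie in the box.

*Proof:* For $j=1$ use Lemma 7 with $V=\Delta$, and take $Q_1=q$ and $L_1^\theta=\ell$.

Suppose the forms are known for some $j<h$, and write $A=A_j$, $B=B_j$. Let $V$ bound all $|L_j^\theta|$ on the box. Take

$$q=\sum_i\alpha_iv_i^2+\sum_i\beta_iv_iv_{i+1},\qquad \ell=\sum_i\gamma_iv_i$$

and $c$ from Lemma 7. Evaluating $q\ge\ell^2$ at unit vectors shows that $\alpha_i\ge0$.

For $i=1,\dots,3^m$, take four consecutive copies of the variables of $Q_j$, called blocks $[i,1],\dots,[i,4]$. Write $Q[i,k]$ and $L^\theta[i,k]$ for the forms on these blocks. Putting $\beta_{3^m}=0$, define

$$\begin{aligned}
Q_{j+1}=\sum_i\Big\{\ &3\Lambda^4\sum_{k=1}^3Q[i,k]-\Lambda^4\Big(\sum_{k=1}^3L^A[i,k]\Big)^2+2\Lambda^4\big(Q[i,3]+Q[i,4]\big)\\
&-\big(\Lambda^2L^B[i,3]+\Lambda^2L^B[i,4]-\beta_iL^B[i+1,1]\big)^2\\
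&+\beta_i^2\,Q[i+1,1]+4\Lambda^2\alpha_i\,Q[i,1]\ \Big\}.
\end{aligned}\tag{11}$$

The first square has target $A$ and covers blocks $[i,1],[i,2],[i,3]$. The second has target $B$ and covers $[i,3]$, $[i,4]$ and, if it exists, $[i+1,1]$. Thus among the new terms only one with target $A$ covers $[i,2]$, and only one with target $B$ covers $[i,4]$.

For a target $\theta$ of level greater than $j$, put

$$L_{j+1}^\theta=2\Lambda\sum_i\gamma_iL^\theta[i,k],$$

where $k=2$ if the route of $\theta$ misses $A$, and $k=4$ otherwise. In the second case the route misses $B$. This gives (c).

The form (11) is routed. The old terms keep positive weights, and their routes lie in $S_j$, which contains neither $A$ nor $B$. The new terms satisfy the route condition by (c) for level $j$, since neither of $A,B$ lies on the route of the other.

As a polynomial in $\Lambda$, the difference $Q_{j+1}-(L_{j+1}^\theta)^2$ has degree at most four. The coefficient of $\Lambda^4$ is

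$$\sum_i\Big\{3\sum_{k=1}^3Q[i,k]-\Big(\sum_{k=1}^3L^A[i,k]\Big)^2+2\sum_{k=3}^4Q[i,k]-\Big(\sum_{k=3}^4L^B[i,k]\Big)^2\Big\}.$$

By (a) and the Cauchy–Schwarz inequality this is a nonnegative integer. It vanishes exactly when every block lies in $G_j$ and, for each $i$, the four blocks have a common value $v_i$. Choose $\Lambda$ larger than a bound, valid on the whole box and for every $\theta$, on the sum of the absolute values of the other coefficients. The difference is then positive whenever the leading coefficient is.

When the leading coefficient vanishes, (11) reduces to

$$Q_{j+1}=4\Lambda^2q(v),\qquad L_{j+1}^\theta=2\Lambda\ell(v).$$

Let $G_{j+1}$ consist of these points for which $v$ is a value of $c$. Lemma 7 gives (a). It also gives (b), because $\ell(v)$ determines $v$ and each $v_i$ determines its blocks.

For (d), let $\psi$ be the copying map of level $j$. Split an argument into vectors $w^1,\dots,w^m\in\mathbb Z^{m^j}$. If coordinate $i$ of $c(a)$ is $\sum_{s\in E_i}a_s$, put $\psi(\sum_{s\in E_i}w^s)$ in all four blocks $[i,k]$. This defines a copying map. If the result lies in the box, its blocks lie in $G_j$. By linearity $v=c(a)$ with $a_s=L_j^A(\psi(w^s))$, so the result lies in $G_{j+1}$.

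Each step multiplies the number of variables and the coefficient lengths by $2^{O(m)}$, and $h$ is fixed. ∎

Applying (d) to arguments with entries in $\{0,\dots,2^m-1\}$ gives

$$|G_h|\ge2^{m^{h+1}}.\tag{12}$$

### 5.3. Representation as an installation problem

A *lot system* on $[0,R]$ is a finite set of *lots*. A lot $e$ has a type, an interval $[u_e,v_e]\subseteq[0,R]$ with integer ends and positive length, and an integer *charge* $g_e$.

A lot is either *installed*, with an integer weight $\mu_e\ge0$, or has a *parent* lot, in which case $\mu_e=0$. The parent relation is acyclic. The interval of a parent contains that of its child, and $D$ has a link from the parent's type to the child's type. No other lot of a parent's type overlaps the interior of the parent's interval.

A *schedule* selects, for every type, lots that tile $[0,R]$. It necessarily selects every parent. The *volume* $x_e$ of a selected lot is the total length of that lot and its selected descendants. The *value* of the schedule is the sum of $g_e-\mu_ex_e^2$ over the selected lots.

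**Lemma 9.** From a lot system that has a schedule one can construct, in polynomial time, an instance of P($D$) of the kind in Theorem 2(b), with one period for each lot. Its optimal extreme flows correspond to the schedules of least value. Volumes equal the amounts installed or converted, and cost equals value plus a known constant.

*Proof:* Order the periods by the left ends of their lots, with parents before children. In the last period with left end $u$, give every type the demand increment $u'-u$. Here $u'$ is the next left end, or $R$ if there is none. All other increments are zero. Thus the cumulative demand for each type before the period of $e$ is $u_e$.

Put $\pi(v)=2(R+1-v)$. In the period of $e$ we permit only the arc that supplies its type by installation, or by conversion from its parent's type. Its cost for $0<x\le nR+1$ is

$$g_e-\mu_ex^2+\Lambda\big[(v_e-u_e)^2+s_ex\big],\tag{13}$$

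and is constant thereafter. Here $s_e=\pi(v_e)$ for an installed lot, and $s_e=\pi(v_e)-\pi(v_{\bar e})\ge0$ for a lot with parent $\bar e$. Choose

$$\Lambda>2\sum_e\big(|g_e|+\mu_e(nR+1)^2\big).$$

Then all these costs are nonnegative, nondecreasing and concave. Every other costed arc receives a fixed charge exceeding the cost of any schedule.

Consider an extreme flow on permitted arcs. Call a lot *used* if its arc is active. A used lot arrives when its type has no idle capacity. It therefore meets an amount $d_e$ of its own type's demand equal to the distance from $u_e$ to the left end of the next used lot of that type, or to $R$. The first used lot of each type starts at $0$.

Let $p_e$ be the sum of the slopes $s$ along the supply path of a used lot $e$. We claim that $p_e\ge\pi(v_e)$. For an installed lot this holds with equality. Otherwise $e$ draws on an earlier used lot $e'$ of the type of $\bar e$. Since $u_{e'}\le u_e<v_{\bar e}$, either $e'=\bar e$ or $e'$ lies wholly before $\bar e$. By induction,

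$$p_e=s_e+p_{e'}\ge\pi(v_e)-\pi(v_{\bar e})+\pi(v_{e'})\ge\pi(v_e),$$

and the last inequality is strict unless $e'=\bar e$.

With $\varphi(x)=2(R+1)x-x^2$ we have the identity

$$(v-u)^2+\pi(v)d=\varphi(u+d)-\varphi(u)+(u+d-v)^2.$$

The coefficient of $\Lambda$ in the cost of the flow is therefore the integer

$$\sum_{e\text{ used}}\big[(v_e-u_e)^2+p_ed_e\big]=n\varphi(R)+\sum_{e\text{ used}}\big[(u_e+d_e-v_e)^2+(p_e-\pi(v_e))d_e\big].$$

The last sum is nonnegative. It vanishes exactly when each used lot meets demand equal to its length and each used child draws on its parent. These are precisely the flows defined by schedules. By the choice of $\Lambda$, every other extreme flow costs more than every schedule. A schedule costs $\Lambda n\varphi(R)$ plus its value. ∎

A *program* is a layered acyclic graph with an origin, a terminal and integer edge weights. Each vertex in layer $k$ is marked with a value of $z_k$, and the paths from origin to terminal correspond one-to-one to the points of the box. A chain form is the path weight of a program with $\Delta+1$ vertices in each layer.

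**Lemma 10.** Let $F(z)$ be the path weight of a program minus the terms of a routed form. One can construct, in polynomial time, a lot system whose schedules of least value correspond to the minimizers $z$ of $F$ on the box. Their value is $F(z)$ plus a known constant. Each term $\mu\lambda^2$ is represented by an installed lot of weight $\mu$, whose volume in such a schedule is $\lambda(z)$ plus a constant.

*Proof:* Reserve disjoint segments inside $(0,R)$ for the indices $k$, in order. Within segment $k$ reserve disjoint subsegments, called *stages*, one for each term in which $z_k$ occurs. Represent each term by an installed lot of its target type, spanning the segments that it covers. Unless stated otherwise, further lots are installed and have weight and charge zero.

For the home type, represent each vertex of layer $k$ by a chain of consecutive lots running through the stages of segment $k$. Different chains have no endpoint in common. Represent each program edge by a lot joining the corresponding chains, charged with the weight of the edge. The origin is at $0$ and the terminal at $R$. Tilings of the home type then correspond to the points $z$.

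Consider the stage for $z_k$ and a term with target $\theta$. Call an interior type of the route of $\theta$ a *peak* if both its route links leave it, a *valley* if both enter it, and a *pipe* otherwise. The home also counts as a valley. The route is directed from $\theta$ to the first valley, and exactly one peak lies between consecutive valleys. Since the form is routed, no term's lot occupies an interior type of the route during this stage. Introduce the following lots.

- Each peak has one installed lot of weight $\Lambda$ spanning the stage.
- Each pipe has one lot spanning the stage. Its parent is the lot at the tail of its incoming route link.
- Each valley other than the home has $\Delta+1$ chains across the stage, one for each $\zeta\in\{0,\dots,\Delta\}$. They share only the two ends of the stage. For the home we use the chains already present, with $\zeta=z_k$.
- Each chain of a valley contains one *drawing lot* for each route link entering that valley. Its parent is the lot at the tail of the link.

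A drawing lot has length $1+\zeta$, with one exception. At the first valley, on the side of $\theta$, it has length $1+|\gamma|\Delta+\gamma\zeta$, where $\gamma$ is the coefficient of $z_k$ in $\lambda$. Make the stage long enough to hold all its drawing lots disjointly in its interior, and complete the chains with installed lots. Finally, cover each remaining stretch of each type with one installed lot. All requirements of a lot system are met.

The volume of a peak is $x_0+\zeta+\zeta'$, where $x_0$ is a constant and $\zeta,\zeta'$ are the choices of its two valleys. Charge $2\Lambda(x_0\zeta+\zeta^2)$ and $2\Lambda(x_0\zeta'+\zeta'^2)$ to the corresponding drawing lots. With the peak they contribute $\Lambda(\zeta-\zeta')^2$ plus a constant.

The volume of a term's lot is $x_1+\sum\gamma\zeta$, where $x_1$ is a constant and the sum is over its stages. Charge $2\mu x_1\gamma\zeta$ to each corresponding drawing lot. Together they contribute $-\mu(\sum\gamma\zeta)^2$ plus a constant.

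Take $\Lambda$ larger than a bound on the range of the combined contributions of the program and the terms. Then all choices $\zeta$ in a stage equal $z_k$ in any schedule of least value. Every point $z$ has such a schedule, with value $F(z)$ plus a constant. ∎

### 5.4. Proof of Theorem 2

Write $Q=Q_h$ and $L=L_h^{A_h}$.

(a) Give the square in $F=Q-L^2$ the target $A_h$, covering all indices. The form is routed, by Lemma 8(c) and because $A_h$ lies on no other route. Its minimizers are the points of $G_h$. Lemmas 9 and 10 give an instance with $2^{O(m)}$ periods. By Lemma 8(b) and (12), the installation representing $L^2$ takes a set $\mathcal Y$ of at least $2^{m^{h+1}}$ distinct positive integer sizes in optimal extreme flows.

For $y\in\mathcal Y$, replace the cost of this installation on $[y-\frac12,y+\frac12]$ by its chord. The cost remains concave and nondecreasing. It falls by $\frac14$ at $y$ and is unchanged outside the open interval. Extreme flows are integral, so every optimal extreme flow of the new instance installs exactly $y$. By §3.1, so does every optimal flow.

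Choose $y$ uniformly from $\mathcal Y$, and fix the random choices of an algorithm making at most $s$ evaluations. It behaves as on the unmodified instance until it evaluates inside the interval belonging to $y$. These open intervals are disjoint. It therefore returns the correct size with probability at most $(s+1)/|\mathcal Y|$. Hence $s\ge\frac23\,2^{m^{h+1}}-1$.

For any large $T$ we can take $m=\Omega(\log T)$ and append periods with zero demand. This proves (a).

(b) Take a 3-SAT formula with $N$ variables and $s=O(N^3)$ distinct clauses. Put $m=\lceil N^{1/(h+1)}\rceil$. For each of the $m^h$ arguments of the copying map in Lemma 8(d), designate a coordinate equal to it. Identify the Boolean variables with distinct bits among the lowest $m$ bits of these coordinates. Every point of the box then specifies an assignment, and every assignment is specified by some point of $G_h$.

Take consecutive copies $z^1,\dots,z^s$ of the variables. Let $\nu$ count the indices $i$ for which the assignment specified by $z^i$ violates clause $i$. Put

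$$F=\nu+s\sum_iQ(z^i)-\Big(\sum_iL(z^i)\Big)^2,$$

giving the last square the target $A_h$. A program computes $\nu$ together with the chain forms if each vertex also records whether the current clause is already satisfied. Thus Lemma 10 applies. Moreover,

$$F=\nu+s\sum_i\big(Q(z^i)-L(z^i)^2\big)+\sum_{i<i'}\big(L(z^i)-L(z^{i'})\big)^2\ge0.$$

By Lemma 8, $F=0$ exactly when all copies are the same point of $G_h$ and its assignment satisfies every clause. The optimal cost therefore decides satisfiability.

The construction time, the horizon and the input length are all $2^{O(m)}$. An algorithm with the running time in (b) would decide the formula in time $2^{O(\delta m^{h+1})+O(m)}=2^{O(\delta N)+o(N)}$. For small $\delta$ this contradicts the hypothesis. ∎

## 6. Examples and an Extension

### 6.1. Particular conversion graphs

The last set of a nest of depth $h$ has at least $2h-1$ types. Since it must also have a feeder, $\kappa\le\lfloor n/2\rfloor$.

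*Unrestricted conversion.* This is problem P of [7]. Adding two types at a time gives $\kappa=\lfloor n/2\rfloor$. The complexity is $T^{\Theta(\log T)}$ for two or three types, $T^{\Theta(\log^2T)}$ for four or five, and so on. The same value holds for the two-way chain $1\rightleftarrows2\rightleftarrows\dots\rightleftarrows n$, by taking concentric intervals.

*At most one incoming link per type.* A connected set $S$ contains at least $|S|-1$ links, so at most one link enters it. Hence $\kappa=1$ if there is any link, however large $n$ is. This covers one-way chains, one-way cycles, and a general-purpose type convertible into any number of specialized types.

*The effect of direction.* If the links of the last example are reversed, the outer types can be added to the central one two at a time, and $\kappa=\lfloor n/2\rfloor$. Even one reversal matters. The graph $1\to2\to3\to4$ has $\kappa=1$. The graph $1\to2\to3\leftarrow4$ has $\kappa=2$, through the nest $\{3\}\subset\{2,3,4\}$.

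### 6.2. Linear maintenance costs

Suppose that $\sum_{i,t}\eta_{it}I_{it}$ is added to (1), where $\eta_{it}\ge0$ and types in the same strong component of $D$ have equal rates in each period. The last condition is no restriction when $D$ is acyclic.

Put $\xi_{it}=c_i+\sum_{s\ge t}\eta_{is}$. By (2) and (3), the maintenance cost differs by a constant from

$$\sum_{i,t}\xi_{it}x_{it}+\sum_{t}\sum_{i\to j}(\xi_{jt}-\xi_{it})y_{ijt}.$$

Choose $c_i\ge0$ constant on strong components and increasing sufficiently along links between them. All these coefficients are then nonnegative and can be absorbed into the costs. Theorem 1 thus holds for this extension. Theorem 2 also holds, since zero rates are a special case.

## 7. Conclusions

For nondecreasing concave costs and free idle capacity, we have determined the complexity of installation with conversion for every fixed conversion graph, up to a constant factor in the exponent. The dependence on the size of the demands can always be removed, at quasi-polynomial cost in the horizon. The power of the logarithm in the exponent is the nesting depth $\kappa(D)$. The lower bound is unconditional for costs given by evaluations, and conditional on the Exponential Time Hypothesis for explicit quadratic costs.

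The constants in our algorithm grow quickly with $n$, and we make no claim of practical efficiency. We have not determined the best constants, nor treated the variant in which only some types can be installed.
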